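# STABILITY OF FIXED POINTS IN OPTIMIZATION OVER SPECTRAL VALUE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guglielmi, Gürbüzbalaban, and Overton [*SIAM J. Matrix Anal. Appl.*, 34 (2013), pp. 709–737] approximate the $H_\infty$ norm using an iteration on rank-one perturbations that seeks rightmost points of an $\varepsilon$-spectral value set. They related its fixed points to a first-order optimality condition and conjectured that the attractive ones give locally rightmost points. We study every fixed point whose rightmost eigenvalue is not tied in real part with another eigenvalue. The system $(A,B,C,D)$ and the level $\varepsilon>0$ with $\varepsilon\|D\|<1$ are arbitrary, and multiple singular values and degeneracy of any order are allowed. We show that Lyapunov stability forces an explicit condition on the singular value curves of the transfer matrix, and that this condition is sufficient when all eigenvalues of the Jacobian exceed $-1$. It follows that the conjecture holds at these fixed points if the singular value $\varepsilon^{-1}$ is simple, or if "attractive" means asymptotically stable. If "attractive" means that the fixed point is stable and the computed eigenvalues return from every nearby start, the conjecture is false, already for the pseudospectrum of a real $3\times3$ matrix. We also give a two-state system for which the computed eigenvalues converge to an interior point of the spectral value set from an open set of starts.

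**Key words.** $H_\infty$ norm, spectral value sets, pseudospectra, fixed points, Lyapunov stability, multiple singular values

**AMS subject classifications.** 93B40, 65F15, 15A18, 37C75

## 1. Introduction.

The robust stability of the linear system

$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),$$

with $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times p}$, $C\in\mathbb C^{m\times n}$, $D\in\mathbb C^{m\times p}$, is commonly measured by the $H_\infty$ norm of $G(z)=C(zI-A)^{-1}B+D$. The method of Guglielmi, Gürbüzbalaban, and Overton [5] estimates this norm by searching for the level $\varepsilon$ at which the $\varepsilon$-spectral value set reaches the imaginary axis. Its inner iteration, Algorithm SVSA0, extends the pseudospectral iteration of Guglielmi and Overton [7].

The main theoretical support for that iteration is [5, Theorem 3.2]. At a fixed point with eigenvalue $\lambda$, the number $\varepsilon^{-1}$ is a singular value of $G(\lambda)$, and *if* it is the largest one, then $\lambda$ satisfies the first-order condition for a locally rightmost point. This does not separate maximizers from other stationary points, and [5, sections 3.3 and 6.2] conjectures that only local maximizers can be attractive.

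We strengthen the first-order condition to a condition of all orders, called the *peak condition*. Our standing restriction is that no other eigenvalue of the perturbed matrix has the same real part as $\lambda$; otherwise the iteration need not be continuous. The main result, Theorem 3.6, shows that the peak condition is necessary for stability, and sufficient when all eigenvalues of the Jacobian exceed $-1$. In particular, stability by itself forces $\varepsilon^{-1}$ to be the largest singular value. When that singular value is simple, the peak condition says that $\lambda$ is locally rightmost. When it is multiple, the condition is weaker, and the iteration can be attracted to a strict local *minimizer* of $\|G(\mathbf i\omega)\|$.

Section 2 treats the basic step and its fixed points, removing the simplicity assumptions of [5]. Section 3 proves the main theorem. Section 4 gives the counterexamples, and section 5 discusses open questions and related work.

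## 2. Spectral value sets and the basic iteration.

Throughout, $\|\cdot\|$ is the 2-norm, $\varepsilon>0$, and $\varepsilon\|D\|<1$; the case $D=0$ is included. "Analytic" means real analytic. For $E\in\mathbb C^{p\times m}$ with $\|E\|\le\varepsilon$, put

$$F(E)=E(I-DE)^{-1}=(I-ED)^{-1}E,\qquad M(E)=A+BF(E)C.$$

The spectral value set $\sigma_\varepsilon$ is the union of the spectra $\sigma(M(E))$. A point $z\notin\sigma(A)$ belongs to it exactly when $\|G(z)\|\ge\varepsilon^{-1}$ [5, Theorem 2.1]. The iteration moves on the analytic manifold

$$\mathcal E=\{\varepsilon uv^*:\ u\in\mathbb C^p,\ v\in\mathbb C^m,\ \|u\|=\|v\|=1\}.$$

For $E=\varepsilon uv^*$ we have $F(E)=E/(1-\varepsilon v^*Du)$, and so

$$\det(zI-M(E))=\det(zI-A)\,\frac{1-\varepsilon v^*G(z)u}{1-\varepsilon v^*Du}.\tag{2.1}$$

DEFINITION 2.1. *A point $E\in\mathcal E$ is* admissible *if $M(E)$ has only one rightmost eigenvalue $\lambda(E)$, this eigenvalue is simple, and its right and left eigenvectors $x,y$ satisfy $Cx\ne0$ and $B^*y\neq0$. We scale them so that $y^*x>0$, and write $f(E)=\operatorname{Re}\lambda(E)$.*

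The admissible points form an open set on which $f$ is analytic. Algorithm SVSA0 is the iteration $E_{k+1}=T(E_k)$, where

$$T(E)=\arg\max_{E'\in\mathcal E}\ \operatorname{Re}\,b^*F(E')c,\qquad b=B^*y,\quad c=Cx.\tag{2.2}$$

### 2.1. The optimization subproblem.

For nonzero $b$ and $c$, formulas (3.14)–(3.19) of [5] give unit vectors $\hat u,\hat v$, depending analytically on $(b,c)$, and numbers $\beta,\gamma>0$ such that

$$\hat u-\varepsilon D^*\hat v=\beta b,\qquad \hat v-\varepsilon D\hat u=\gamma c.\tag{2.3}$$

We need to know that the resulting maximizer is nondegenerate.

LEMMA 2.2. *Suppose unit vectors $\hat u,\hat v$ satisfy (2.3) with $\beta,\gamma>0$, and let $\hat E=\varepsilon\hat u\hat v^*$. Then, for some $c_0>0$,*

$$\operatorname{Re}\,b^*\big(F(\hat E)-F(E)\big)c\ \ge\ c_0\|E-\hat E\|^2\qquad\text{for all }E\in\mathcal E.$$

*Proof.* Let $E=\varepsilon uv^*$, $\tilde u=(\gamma/\varepsilon)F(E)c$, and $\tilde v=\gamma c+\varepsilon D\tilde u$. The identity $(I-ED)F(E)=E$ shows that $\tilde u$ is the unique solution of $\tilde u=uv^*(\gamma c+\varepsilon D\tilde u)$. When $E=\hat E$, that solution is $\hat u$.

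Put $\delta=\tilde u-\hat u$, so that $\tilde v=\hat v+\varepsilon D\delta$. Expanding $\|\tilde v\|^2-\|\tilde u\|^2=\|(I-vv^*)\tilde v\|^2$ gives

$$\begin{aligned}R:=\frac{2\beta\gamma}{\varepsilon}\operatorname{Re}\,b^*\big(F(\hat E)-F(E)\big)c&=-2\operatorname{Re}\,(\hat u-\varepsilon D^*\hat v)^*\delta\\&=\|(I-vv^*)\tilde v\|^2+\|\delta\|^2-\|\varepsilon D\delta\|^2.\end{aligned}$$

Since $\varepsilon\|D\|<1$, we have $R\ge0$, and the vectors $\delta$, $\tilde v-\hat v$, and $(I-vv^*)\hat v$ are $O(\sqrt R)$ uniformly in $E$. Finally,

$$uv^*-\hat u\hat v^*=\big(\delta+uv^*(\hat v-\tilde v)\big)\hat v^*+uv^*(I-\hat v\hat v^*),$$

and the last term has norm $\|(I-vv^*)\hat v\|$. Hence $\|E-\hat E\|=O(\sqrt R)$. ∎

Thus $T$ is well defined and analytic on the admissible set.

### 2.2. Fixed points.

THEOREM 2.3. *Let $E=\varepsilon uv^*\in\mathcal E$, and suppose $M(E)$ has only one rightmost eigenvalue $\lambda$, not assumed simple. Then $E$ is an admissible fixed point of $T$ if and only if $\lambda\notin\sigma(A)$ and*

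$$\varepsilon G(\lambda)u=v,\qquad \varepsilon G(\lambda)^*v=u,\qquad -v^*G'(\lambda)u>0.\tag{2.4}$$

*Moreover, if $\lambda\notin\sigma(A)$ is any locally rightmost point of $\sigma_\varepsilon$, then every pair $u,v$ of unit singular vectors for the largest singular value of $G(\lambda)$ satisfies (2.4), and $\lambda$ is a simple eigenvalue of $M(\varepsilon uv^*)$.*

*Proof.* At an admissible fixed point, (2.3) allows us to rescale $x$ and $y$, keeping $y^*x>0$, so that

$$Cx=v-\varepsilon Du,\qquad B^*y=u-\varepsilon D^*v.\tag{2.5}$$

Then $v^*Cx=y^*Bu=1-\varepsilon v^*Du\neq0$, and the eigenvector equations become

$$(\lambda I-A)x=\varepsilon Bu,\qquad y^*(\lambda I-A)=\varepsilon v^*C.\tag{2.6}$$

Suppose $Ax_0=\lambda x_0$ with $x_0\ne0$. Then (2.6) gives $v^*Cx_0=0$, so $M(E)x_0=\lambda x_0$. By simplicity $x$ is a multiple of $x_0$, contradicting $v^*Cx\ne0$. Thus $\lambda\notin\sigma(A)$. Now (2.5) and (2.6) give (2.4), because $y^*x=-\varepsilon^2v^*G'(\lambda)u$.

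Conversely, (2.4) and (2.1) show that $\lambda$ is simple. The vectors $x,y$ defined by (2.6) satisfy (2.5), are eigenvectors of $M(E)$, and have $y^*x>0$. Both right-hand sides in (2.5) are nonzero, so $E$ is admissible. Lemma 2.2 gives $T(E)=E$.

For the last statement, $\|G(\lambda)\|=\varepsilon^{-1}$ since $\lambda$ is not an interior point. The function $g(z)=\varepsilon v^*G(z)u$ has $g(\lambda)=1$ and $|g(\infty)|<1$. Hence $g(z)=1+g_k(z-\lambda)^k+\cdots$ with $k\ge1$ and $g_k\ne0$. As $|g|<1$ at nearby points to the right of $\lambda$, we get $\operatorname{Re}(g_ke^{\mathbf ik\phi})\le0$ for $|\phi|<\pi/2$. This forces $k=1$ and $g_1<0$. Simplicity follows from (2.1). ∎

*Remark 2.4.* The correspondence between (2.4) and (2.5)–(2.6) comes from [5, Theorems 2.9 and 3.2]. The last statement of Theorem 2.3 shows that the second part of [5, Assumption 2.19] always holds, whether or not the first part does. This answers a question in [5, Remark 2.20]. The corresponding regularity result for pseudospectra is due to Gürbüzbalaban and Overton [8].

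### 2.3. Linearization.

LEMMA 2.5. *Take analytic coordinates $\xi\in\mathbb R^d$ on $\mathcal E$, centered at an admissible fixed point, and let $\Delta=T(\xi)-\xi$. There are analytic real symmetric matrices $P(\xi)\succ0$ and $Q(\xi)$ such that, near $0$,*

$$\nabla f=P\Delta+O(\|\Delta\|^2),\qquad T'=P^{-1}Q+O(\|\Delta\|),\qquad \nabla^2f=Q-P.\tag{2.7}$$

*Proof.* Let $\varphi(X)$ be the spectral abscissa of $A+BXC$, so that $f=\varphi\circ F$. By first-order eigenvalue perturbation theory,

$$\Phi(\xi,\eta):=\varphi'(F(\xi))[F(\eta)]=\frac{\operatorname{Re}\,b^*F(\eta)c}{y^*x},$$

where $x,y,b,c$ belong to $\xi$. Therefore $\partial_\eta\Phi(\xi,\xi)=\nabla f(\xi)$ and $\partial_\eta\Phi(\xi,T(\xi))=0$.

Set $P=-\partial_\eta^2\Phi(\xi,\xi)$, which is positive definite near $0$ by Lemma 2.2. Set $Q=\partial_\xi\partial_\eta\Phi(\xi,\xi)$, which is the symmetric form $\varphi''[F'\cdot\,,F'\cdot\,]$. Expanding $\partial_\eta\Phi(\xi,T(\xi))=0$ about $\eta=\xi$ gives the first formula, and differentiating it gives the second. Differentiating $\partial_\eta\Phi(\xi,\xi)=\nabla f(\xi)$ gives the third. ∎

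In particular, $\|\Delta\|$ and $\|\nabla f\|$ are comparable, so nearby fixed points and critical points coincide. The Jacobian $J=T'(0)=P(0)^{-1}Q(0)$ has real eigenvalues.

## 3. Stable fixed points.

The word "attractive" is not formally defined in [5]. Section 6.2 there explains it in terms of whether the iterates move away after a small perturbation. We distinguish three notions.

DEFINITION 3.1. *An admissible fixed point $E$ is* stable *if orbits starting sufficiently near $E$ remain in any prescribed neighborhood of $E$. A stable fixed point is* attractive *if $\lambda(E_k)\to\lambda(E)$ for every $E_0$ near $E$. It is* asymptotically stable *if $E_k\to E$ for every such $E_0$.*

In this section $E=\varepsilon uv^*$ is an admissible fixed point and $\lambda=\lambda(E)$.

### 3.1. The peak condition.

Rellich's theorem states that a Hermitian matrix depending analytically on one real parameter has analytic eigenvalues and analytic orthonormal eigenvectors, which can be taken real if the matrix is real [10, section II.6]. So, for small real $\omega$,

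$$\varepsilon^2G(\lambda+\mathbf i\omega)^*G(\lambda+\mathbf i\omega)-I=U(\omega)\operatorname{diag}\big(\kappa_1(\omega),\dots,\kappa_p(\omega)\big)U(\omega)^*$$

with $U$ unitary and $U,\kappa_j$ analytic. The determinant of the left-hand side is rational in $\omega$ and has a nonzero limit at infinity. Hence no $\kappa_j$ vanishes identically, and

$$\kappa_j(\omega)=c_j\omega^{\ell_j}+O(\omega^{\ell_j+1}),\qquad c_j\ne0,\quad \ell_j\ge0.$$

We call $\ell_j$ the *order* of the curve $\kappa_j$. The curve is *capped* if $\ell_j$ is even and $c_j<0$, that is, if it is negative for small $\omega\ne0$. The number of curves of positive order is the multiplicity of $\varepsilon^{-1}$ as a singular value of $G(\lambda)$.

Put $w^0=U(0)^*u$ and

$$\ell=\min\{\ell_j:\ w^0_j\ne0\},\qquad \chi=\sum_{\ell_j=\ell}c_j|w_j^0|^2.$$

By (2.4), $\ell\ge1$.

DEFINITION 3.2. *The* peak condition *holds at $E$ if $\ell$ is even, $\chi<0$, and every curve of order less than $\ell$ is capped.*

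Let $\mathcal I$ consist of the indices $j$ with $\ell_j<\ell$, together with $m-1$ extra indices for which we set $\kappa_j\equiv-1$. The extra curves are capped and have order $0$.

LEMMA 3.3. *There are analytic coordinates $(\omega,w,t)$ centered at $E$, with $w\in\mathbb C^{\mathcal I}$ and $\omega=\operatorname{Im}(\lambda(\cdot)-\lambda)$, in which $f-f(E)$ is the product of a positive analytic function and*

$$\Psi=\sum_{j\in\mathcal I}\kappa_j(\omega)|w_j|^2+\omega^\ell\Big(\chi+L(t)+\chi_1\omega+O(\omega^2+\|t\|^2)\Big).\tag{3.1}$$

*Here $\chi_1\in\mathbb R$, and $L$ is a real linear form that is nonzero if $\chi=0$.*

*Proof.* Write nearby points as $E'=\varepsilon u'v'^*$. By (2.1), $z=\lambda(E')$ solves $\varepsilon v'^*G(z)u'=1$. The map $E'\mapsto([u'],[v'])$ to the product of the two projective spaces is a submersion whose fibers are the circles $\{e^{\mathbf i\phi}E'\}$. Along the fiber at $E$ we have $dz/d\phi=\mathbf i/h$, where $h=-\varepsilon v^*G'(\lambda)u>0$. Thus $(\omega,[u'],[v'])$ are local coordinates.

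The function

$$\Gamma(s,E')=|\varepsilon v'^*G(\lambda+s+\mathbf i\omega)u'|^2-1$$

vanishes at $s=f(E')-f(E)$, and $\partial_s\Gamma(0,E)=-2h<0$. Integrating in $s$ shows that $f(E')-f(E)$ is a positive analytic multiple of $\Gamma(0,E')$.

Write $[u']=[U(\omega)\tilde w]$. Here $\tilde w_j=w_j$ if $\ell_j<\ell$, and the remaining components are $w^0_j+t_j$ with $t\perp w^0$. Let $g=\varepsilon G(\lambda+\mathbf i\omega)U(\omega)\tilde w$, and let the columns of $W$ be an analytic orthonormal basis of $g^\perp$. Write

$$[v']=\big[\,g/\|g\|+Ww^{\rm ex}/\|\tilde w\|\,\big],$$

where $w^{\rm ex}\in\mathbb C^{m-1}$ supplies the extra components of $w$. Then

$$\Gamma(0,E')=\frac{\sum_{j\le p}\kappa_j(\omega)|\tilde w_j|^2-\|w^{\rm ex}\|^2}{\|\tilde w\|^2+\|w^{\rm ex}\|^2}.$$

The numerator has the form (3.1), with $L(t)=2\operatorname{Re}\sum_{\ell_j=\ell}c_j\overline{w^0_j}\,t_j$. If $\chi=0$, take $t_j=c_jw_j^0$ for $\ell_j=\ell$ and $t_j=0$ otherwise. This vector is orthogonal to $w^0$ and has $L(t)>0$. ∎

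### 3.2. Escaping orbits.

The iteration need not increase $f$, and $J$ may have both $1$ and $-1$ as eigenvalues. Neither monotonicity nor linearization then shows that a nonmaximizer is unstable. We instead construct a nearly invariant arc leaving $E$, and then find true orbits that follow it.

Work in coordinates as in Lemma 2.5, and assign a positive integer weight $a_i$ to each $\xi_i$. Let $a=\min_i a_i$. Variables of weight $a$ are *light* and the others are *heavy*. Let $f_\nu$ be the part of the Taylor series of $f-f(0)$ of lowest weighted degree $\nu$. Let $P_0$ be obtained from $P(0)$ by setting the heavy rows and columns to zero.

LEMMA 3.4. *Suppose $q=\nu-2a\ge1$. Suppose also that $f_\nu$ attains a positive maximum on the cylinder $\eta^TP_0\eta=1$, at a point $\eta_0$ where its Hessian in the heavy variables (if any) is negative definite. Then there are polynomials $\gamma(s)=s^a\gamma_0+O(s^{a+1})$ and $\theta(s)=\mu_0s^{q+1}+O(s^{q+2})$, with $\gamma_0\in\mathbb R^d\setminus\{0\}$ and $\mu_0>0$, such that*

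$$\nabla f(\gamma(s))=\theta(s)P(\gamma(s))\gamma'(s)+O(s^{a+2q}).\tag{3.2}$$

*Proof.* We solve (3.2), without the error term, in formal power series. Let $S=\operatorname{diag}(s^{a_i})$ and substitute $\gamma=S\eta(s)$, $\theta=s^{q+1}\mu(s)$. We have

$$s^{-\nu}S\,\nabla f(S\eta)=\nabla f_\nu(\eta)+O(s),\qquad s^{-2a}SP(S\eta)S=P_0+O(s),$$

where each remainder is $s$ times an analytic function of $(s,\eta)$. After multiplication by $s^{-\nu}S$, the equation is therefore

$$\nabla f_\nu(\eta)=\mu P_0(a\eta+s\eta')+s\,\mathcal R(s,\eta,s\eta',\mu)$$

with $\mathcal R$ analytic. Write $\eta=\sum_k\eta_ks^k$ and $\mu=\sum_k\mu_ks^k$.

At order zero we need $\nabla f_\nu(\eta_0)=a\mu_0P_0\eta_0$. This is the Lagrange condition at the given maximizer. Euler's identity for weighted homogeneous polynomials gives $a^2\mu_0=\nu f_\nu(\eta_0)>0$.

At order $k\ge1$ we need

$$\big[\nabla^2f_\nu(\eta_0)-(a+k)\mu_0P_0\big]\eta_k-a\mu_kP_0\eta_0=r_k,\tag{3.3}$$

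where $r_k$ depends only on earlier coefficients. The second-order necessary condition says that $\nabla^2f_\nu(\eta_0)-a\mu_0P_0$ is negative semidefinite on $X=(P_0\eta_0)^\perp$. The bracketed matrix is then negative definite on $X$. Indeed, the additional term $-k\mu_0P_0$ is negative on vectors with a nonzero light part, and the hypothesis covers purely heavy vectors.

Hence (3.3) has a solution $\eta_k\in X$, $\mu_k\in\mathbb R$. Truncating both series at a sufficiently high order gives (3.2). ∎

LEMMA 3.5. *If polynomials $\gamma,\theta$ as in the conclusion of Lemma 3.4 exist, then the fixed point is not stable.*

*Proof.* Put $\tau(s)=s+\theta(s)$. By (3.2), $\nabla f(\gamma(s))=O(s^{a+q})$. So (2.7) and Taylor's formula give

$$T(\gamma(s))=\gamma(s)+\theta(s)\gamma'(s)+O(s^{a+2q})=\gamma(\tau(s))+O(s^{a+2q}).$$

Apply Rellich's theorem to $P^{-1/2}QP^{-1/2}$ along $\gamma$. With (2.7), it gives real analytic matrices $V(s)$, invertible, and $\Lambda(s)$, diagonal, such that

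$$T'(\gamma(s))=V(s)\Lambda(s)V(s)^{-1}+O(s^{q+1}).$$

Also $V(\tau(s))-V(s)=O(s^{q+1})$.

Let $N=a+q-\tfrac12$ and $s_{k+1}=\tau(s_k)$. We look for an orbit of the form

$$\xi_k=\gamma(s_k)+s_k^NV(s_k)\zeta_k,\qquad\|\zeta_k\|_\infty\le1.$$

The equation $\xi_{k+1}=T(\xi_k)$ becomes

$$\zeta_{k+1}=\tilde\Lambda(s_k)\zeta_k+e(s_k,\zeta_k),\qquad\tilde\Lambda(s)=(s/\tau(s))^N\Lambda(s),\tag{3.4}$$

with $e$ continuous. The errors in the linear term contribute $O(s^{q+1})$ to $e$, the quadratic remainder contributes $O(s^N)$, and the defect of the arc contributes $O(s^{a+2q-N})$. Thus, for small $s>0$ and $\|\zeta\|_\infty\le1$,

$$\|e(s,\zeta)\|_\infty\le C_1s^{q+1/2}\le C_2\big(\sqrt{\tau(s)}-\sqrt s\big).\tag{3.5}$$

The entries of $\tilde\Lambda$ are analytic at $0$. Choose $\bar s>0$ so small that $C_2\sqrt{2\bar s}\le1$, that the estimates above and $s<\tau(s)\le2s$ hold on $(0,\bar s]$, and that each $|\tilde\Lambda_{ii}|$ is either at most $1$ throughout $(0,\bar s]$ or at least $1$ throughout. Given $s_0\in(0,\bar s)$, let $K$ be the first index with $s_K\ge\bar s$.

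For a sequence $(\zeta_0,\dots,\zeta_K)$ in the unit cube, solve

$$\zeta^+_{k+1}=\tilde\Lambda(s_k)\zeta_k^++e(s_k,\zeta_k),\qquad 0\le k<K,$$

componentwise. Components of the first kind are solved forward from the value $0$ at $k=0$. The others are solved backward from the value $0$ at $k=K$. Neither recursion amplifies the forcing terms, so summing (3.5) gives $\|\zeta_k^+\|_\infty\le C_2\sqrt{s_K}\le1$. Brouwer's theorem, applied to $\zeta\mapsto\zeta^+$, yields a solution of (3.4).

Since $N>a$, the norm $\|\xi_k\|$ lies between two fixed positive multiples of $s_k^a$ if $\bar s$ is small enough. Letting $s_0\to0$, we obtain orbits that start arbitrarily near the fixed point and reach a fixed distance from it. ∎

The forward and backward splitting in this proof is borrowed from Levinson's theory of asymptotic integration [12]. Invariant curves of analytic gradient fields were studied by Moussu [15]; Lemma 3.4 directly constructs the outgoing curve needed here.

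### 3.3. The stability theorem.

THEOREM 3.6. *Let $\varepsilon>0$ with $\varepsilon\|D\|<1$, and let $E$ be an admissible fixed point of $T$ with Jacobian $J$.*

*(a) $E$ is a local maximizer of $f$ on $\mathcal E$ if and only if the peak condition holds.*

*(b) If $E$ is stable, then the peak condition holds and $\sigma(J)\subset[-1,1]$.*

*(c) If the peak condition holds and all eigenvalues of $J$ exceed $-1$, then $E$ is attractive.*

*In particular, if $-1\notin\sigma(J)$, then stability, attractivity, and the hypothesis of (c) are equivalent.*

*Proof.* Under the peak condition, (3.1) gives

$$\Psi\le\tfrac12\chi\omega^\ell\le0\tag{3.6}$$

near $0$, so $E$ is a local maximizer. By the principle of linearized instability, a stable fixed point has no Jacobian eigenvalue of modulus greater than $1$. To finish (a) and (b), we assume that the peak condition fails and show that $E$ is neither a local maximizer nor stable.

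It suffices to verify the hypotheses of Lemma 3.4. They give instability by Lemma 3.5, and they give $f(S\eta_0)>f(0)$ for small $s>0$. By Lemma 3.3 we may verify them for $\Psi$. Let $k$ be the least order of a curve in $\mathcal I$ that is not capped, with $k=\infty$ if there is none.

*Case 1: $\ell$ is even, $\chi<0$, and $k=\ell-1$.* Give $\omega$ weight $2$, the components of $t$ weight $1$, and $w_j$ weight $\ell-\ell_j$. Then $a=1$, $\nu=2\ell\ge4$, and

$$\Psi_\nu=\Sigma\,\omega^{\ell-1}+\chi\omega^\ell+\sum_{\ell_j<\ell-1}c_j\omega^{\ell_j}|w_j|^2,\qquad \Sigma=\sum_{\ell_j=\ell-1}c_j|w_j|^2.$$

The sum over $\ell_j<\ell-1$ contains only capped curves and is nonpositive. The form $\Sigma$ is nonzero and involves only light variables. On the cylinder, the maximum is therefore attained by maximizing $|\Sigma|$, setting the heavy $w_j$ to zero, and taking $\omega=-(\ell-1)\Sigma/(\ell\chi)\ne0$.

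The maximal value is $-\chi\omega^\ell/(\ell-1)>0$. The Hessian in the heavy variables is diagonal, with the negative entries $\ell\chi\omega^{\ell-2}$ and $2c_j\omega^{\ell_j}$. So Lemma 3.4 applies.

*Case 2: all other failures.* Let $\ell'=\ell$ if $\chi\ne0$, and $\ell'=\ell+1$ if $\chi=0$. Since $0$ is a critical point, $\ell'\ge2$. Put $r=\min(k+2,\ell')$ and

$$\Psi^0=\sum_{j\in\mathcal I,\ \ell_j=r-2}c_j\omega^{\ell_j}|w_j|^2+\begin{cases}0,&r<\ell',\\ \chi\omega^\ell,&r=\ell'=\ell,\\ \omega^\ell(L(t)+\chi_1\omega),&r=\ell'=\ell+1.\end{cases}$$

This polynomial is homogeneous of degree $r$, and it takes a positive value:

- If $r=k+2$, take a curve of order $k$ that is not capped, choose $\omega=\pm1$ with $c_j\omega^k>0$, and make $|w_j|$ large.
- If $r<k+2$ and $\chi=0$, set $w=0$ and use $L\ne0$.
- If $r<k+2$ and $\chi\ne0$, set $w=0$. Then $\chi\omega^\ell$ takes a positive value unless $\ell$ is even and $\chi<0$. In that event, failure of the peak condition gives $k<\ell<k+2$, which is Case 1.

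If $r=2$, then $\Psi^0$ is the quadratic part of $\Psi$. So $\nabla^2f(0)=Q(0)-P(0)$ has a positive eigenvalue, $J$ has an eigenvalue greater than $1$, and both conclusions follow directly.

If $r\ge3$, give $w_j$ weight $r-\ell_j$ when $\ell_j<r-2$, and give all other variables weight $2$. Then $a=2$, $\nu=2r\ge6$, and

$$\Psi_\nu=\Psi^0+\sum_{j\in\mathcal I,\ \ell_j<r-2}c_j\omega^{\ell_j}|w_j|^2.$$

The curves in the last sum are capped because $\ell_j<k$, and $\Psi^0$ involves only light variables. The maximum on the cylinder is thus positive and is attained with the heavy variables equal to zero. There $\omega\neq0$, since $\omega$ divides $\Psi^0$. The Hessian in the heavy variables is therefore negative definite, and Lemma 3.4 applies. This proves (a) and (b).

For (c), the hypothesis on $J$ says that $P(0)+Q(0)\succ0$. By (2.7), near $0$,

$$f(T(\xi))-f(\xi)=\tfrac12\Delta^T(P+Q)\Delta+O(\|\Delta\|^3)\ \ge\ c'\|\nabla f(\xi)\|\,\|\Delta\|$$

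for some $c'>0$. Let $g=f(0)-f$, which is nonnegative near $0$ by (a). The Łojasiewicz inequality for analytic functions (see [2]) gives $\|\nabla f\|\ge c''g^{1-\vartheta}$ near $0$, with $c''>0$ and $0<\vartheta<1$. Concavity of $s\mapsto s^\vartheta$ now yields

$$g(\xi)^\vartheta-g(T(\xi))^\vartheta\ \ge\ \vartheta c'c''\|\Delta\|.$$

This also holds when $g(\xi)=0$, since then $\xi$ is a local maximizer and $\Delta=0$.

Summing, an orbit has length at most $g(\xi_0)^\vartheta/(\vartheta c'c'')$ as long as it stays in this neighborhood. The bound tends to zero with $\xi_0$. So $E$ is stable and every nearby orbit converges to a fixed point. At the limit $\nabla f=0$, hence $g=0$, and then $\omega=0$ by (3.6). Thus $\lambda(E_k)\to\lambda$. ∎

The length estimate in the proof of (c) is the argument of Absil, Mahony, and Andrews [2].

COROLLARY 3.7. *Let $E$ be a stable admissible fixed point with eigenvalue $\lambda$. Then $\varepsilon^{-1}$ is the largest singular value of $G(\lambda)$. If it is simple, then $\lambda$ is a locally rightmost point of $\sigma_\varepsilon$. If $E$ is asymptotically stable, then this singular value is necessarily simple.*

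*Proof.* By Theorem 3.6(b), all curves of order $0$ are capped. So $\kappa_j(0)\le0$ for every $j$, which is the first claim.

If the singular value is simple, there is just one curve of positive order, and the peak condition says that it too is capped. Thus $\|G(\lambda+\mathbf i\omega)\|\le\varepsilon^{-1}$ for small $\omega$. The function $\|G(\lambda+s+\mathbf i\omega)\|$ is smooth near $(0,0)$, where its $s$-derivative is $v^*G'(\lambda)u<0$. It is therefore less than $\varepsilon^{-1}$ for small $s>0$ and small $\omega$. So $\lambda$ is locally rightmost.

If the singular value is multiple, there are singular pairs $u',v'$ with $E'=\varepsilon u'v'^*\ne E$ arbitrarily near $E$. By (2.1), $\lambda(E')=\lambda$. Since $E$ is a local maximizer of $f$, so is every such $E'$ that is close enough. These points are critical, hence fixed, and $E$ is not asymptotically stable. ∎

*Remark 3.8.* At a locally rightmost point *all* curves are capped. The peak condition ignores curves of order above $\ell$ and sees only a weighted average of those of order $\ell$. This gap produces the counterexamples in sections 4.1 and 4.2. The use of analytic singular value curves to study peaks of $\|G\|$ goes back to Boyd and Balakrishnan [4]; see also [14].

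### 3.4. The discrete-time case.

For the radius iteration SVSR0 of [5], replace "rightmost" by "outermost," normalize so that $\lambda y^*x>0$, and let $f=\log|\lambda(\cdot)|$. Replace $\lambda+s+\mathbf i\omega$ by $\lambda e^{s+\mathbf i\omega}$, so that the inequality in (2.4) becomes $-\lambda v^*G'(\lambda)u>0$.

The only argument that does not carry over is the one showing that no $\kappa_j$ vanishes identically. Theorem 3.6 and Corollary 3.7 therefore hold for SVSR0, provided $\lambda\ne0$ and $\varepsilon^{-1}$ is not a singular value of $G$ along the whole circle $|z|=|\lambda|$.

## 4. Counterexamples.

The examples below are analyzed exactly. Each has a multiple singular value at the limit point, so they are not generic. In the first two this is unavoidable, by Corollary 3.7. We write $(1,a)$ for the column vector with blocks $1$ and $a$.

### 4.1. An attractive local minimizer for pseudospectra.

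THEOREM 4.1. *Let $A_2$ be a real Hurwitz stable matrix whose smallest singular value is simple and equal to $1$, and suppose $-1\notin\sigma(A_2)$. Let $A=\operatorname{diag}(-1,A_2)$, $B=C=I$, $D=0$, and $\varepsilon=1$. Then $E=e_1e_1^T$ is an attractive fixed point with $\lambda(E)=0$.*

*Proof.* Since $M(E)=\operatorname{diag}(0,A_2)$, the point $E$ is admissible and fixed. Here $T=yx^*$ for unit eigenvectors with $y^*x>0$, so every value of $T$ has positive trace. By continuity of $T$, it suffices to consider starts near $E$ with positive trace. These have the form

$$\frac{\varpi}{\rho}(1,a)(1,b)^*,\qquad \rho=\sqrt{(1+\|a\|^2)(1+\|b\|^2)},\qquad\varpi=\frac{|1+b^*a|}{1+b^*a},$$

with $\xi=(a,b)$ small. Put $K(z)=(1+z)(zI-A_2)^{-1}$. By (2.1), the rightmost eigenvalue $z=z(\xi)$ solves

$$(1+z)\rho=\varpi\,\big(1+b^*K(z)a\big).\tag{4.1}$$

Its right and left eigenvectors are multiples of $(1,K(z)a)$ and $(1,K(z)^*b)$. The iteration is therefore

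$$a^+=K(z)^*b,\qquad b^+=K(z)a.\tag{4.2}$$

The largest singular value of $K_0=K(0)=-A_2^{-1}$ is $1$ and is simple. Take real unit vectors with $K_0a_0=b_0$ and $K_0^Tb_0=a_0$. They are distinct because $-1\notin\sigma(A_2)$. As $K'(0)=K_0-K_0^2$, we obtain

$$\|K(z)\|=1+h\operatorname{Re}z+O(|z|^2),\qquad h=1-a_0^Tb_0>0.\tag{4.3}$$

Let $Z=\{(ta_0,tb_0):t\in\mathbb C\}$, and let $\delta$ be the distance from $\xi$ to $Z$. From (4.1), $z=O(\|\xi\|^2)$, and the quadratic part of $\operatorname{Re}z$ is

$$\operatorname{Re}\,b^*K_0a-\tfrac12\|\xi\|^2.$$

This form is negative definite on $Z^\perp$. Small points of $Z$ satisfy (4.1) with $z=0$ and are fixed by (4.2). By Lemma 2.5 they are critical points of $\operatorname{Re}z$. Taylor expansion about the nearest point of $Z$ gives, for small $\xi$ and positive constants $C_1,c'$,

$$|z|\le C_1\|\xi\|\delta,\qquad\operatorname{Re}z\le-c'\delta^2.$$

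Substituting in (4.3), we find $\|K(z)\|\le1-c''\delta^2$ for small $\xi$, with $c''>0$. Then (4.2) gives

$$\|\xi_{k+1}\|\le(1-c''\delta_k^2)\|\xi_k\|.$$

So $E$ is stable and $\sum_k\delta_k^2\|\xi_k\|<\infty$. Consequently $|z_k|\le C_1\|\xi_k\|\delta_k\to0$. ∎

Now take

$$A_2=-\begin{bmatrix}c&-2s\\ s&2c\end{bmatrix},\qquad c^2+s^2=1,\quad 0<c<\sqrt{2/3}.$$

Its singular values are $1$ and $2$, and its characteristic polynomial is $z^2+3cz+2$. So Theorem 4.1 applies. On the other hand,

$$\det\big((\mathbf i\omega I-A_2)^*(\mathbf i\omega I-A_2)-I\big)=(9c^2-6)\omega^2+\omega^4<0$$

for small $\omega\ne0$. Hence $\|G(\mathbf i\omega)\|>1=\|G(0)\|$. The attractive fixed point lies at a strict local minimizer of $\|G(\mathbf i\omega)\|$, and $0$ is not locally rightmost. With attractivity as in Definition 3.1, this disproves the conjecture of [5], already in the setting of [7].

For $c=4/5$, the rightmost eigenvalue of $A$ is $-1$, so the standard initialization leads to this fixed point. As $c\to0$, the $H_\infty$ norm tends to infinity, while the estimate associated with the fixed point remains $1$.

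*Remark 4.2.* These examples satisfy [5, Assumption 2.19], which concerns only locally rightmost points. Suppose the largest singular value were multiple at such a point $z$. Then either $zI-A_2$ is unitary, or $z$ is locally rightmost in the disk $|z+1|\le1$. The first is impossible because $A_2$ is not normal. The second gives $z=0$, which we have excluded. The rest of the assumption follows from Theorem 2.3.

### 4.2. An example with $D\ne0$.

The Jacobian of (4.2) has the eigenvalue $-1$, which is why Theorem 4.1 needed its own proof. The phenomenon does not depend on that eigenvalue. Take $\varepsilon=1$ and a block diagonal three-state realization of

$$G(z)=\operatorname{diag}\left(\frac1{1+z},\ \frac12+\frac1{2(z^2+z+1)}\right),\qquad D=\operatorname{diag}(0,\tfrac12).$$

For $E=e_1e_1^T$, the characteristic polynomial of $M(E)$ is $z(z^2+z+1)$. By Theorem 2.3, $E$ is an admissible fixed point with $\lambda=0$. The curves are

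$$\kappa_1=-\frac{\omega^2}{1+\omega^2},\qquad\kappa_2=\frac{\omega^2-3\omega^4}{4(1-\omega^2+\omega^4)}.$$

So $\ell=2$, $\chi=-1$, and the peak condition holds.

Parameterize nearby points as positive multiples of $e^{\mathbf i\phi}(1,a)(1,b)^*$. Up to second-order terms, eigenvectors with $y^*x>0$ can be scaled so that $Cx=(1,a/2)$ and $B^*y=(1,b/2)$. The linearization of (2.3) is

$$\phi^+=0,\qquad a^+-\tfrac12b^+=\tfrac12b,\qquad b^+-\tfrac12a^+=\tfrac12a.$$

Thus $\sigma(J)=\{0,1,-\tfrac13\}$, and $E$ is attractive by Theorem 3.6(c). The formula for $\kappa_2$ shows that $\omega=0$ is again a strict local minimizer of $\|G(\mathbf i\omega)\|$.

### 4.3. Convergence to an interior point.

It is noted in [5, section 3.5] that monotonicity of $\operatorname{Re}\lambda(E_k)$ does not guarantee convergence to the eigenvalue of a fixed point. We show that this failure occurs, even when $\lambda(E_k)$ converges. Up to ordering, the matrices are those attributed to Van Dooren in [5, Remark 2.20], where they illustrate a multiple singular value at $\varepsilon=1$.

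THEOREM 4.3. *Let $A=\operatorname{diag}(-1,-2)$, $B=\operatorname{diag}(1,2)$, $C=I$, and $D=0$. For every $\varepsilon>1$ sufficiently close to $1$, there is a nonempty open set of starts in $\mathcal E$ from which $\lambda(E_k)\to0$, an interior point of $\sigma_\varepsilon$. The monotone variant SVSA1 of [5] has the same limit from some real starts.*

*Proof.* The point $0$ is interior because $\|G(0)\|=1>\varepsilon^{-1}$. Write points near $\varepsilon e_1e_1^T$ as $\varepsilon\varpi(1,a)(1,b)^*/\rho$, with $|\varpi|=1$ and $\rho$ as before. They are admissible. Put $\mu=\bar ba$ and $K(z)=2(1+z)/(2+z)$.

Eigenvectors for the rightmost eigenvalue $z$ are $x=(1,Ka)$ and $y=(1,\bar Kb/2)$, so $a^+=\bar Kb$ and $b^+=Ka$. After one step, the normalization $y^*x>0$ enforces $\varpi=|2+\mu|/(2+\mu)$. For $\mu\ne0$, the ratio $r=(|a|^2+|b|^2)/(2|\mu|)$ is conserved. The iteration thus reduces to the planar map

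$$\mu^+=\overline{K(z)^2\mu},\qquad\varepsilon\varpi\big(1+K(z)\mu\big)=(1+z)\rho,\qquad\rho^2=1+2r|\mu|+|\mu|^2.$$

For $1\le r\le2$ there is a unique $\mu_r\in(-1,0)$ with $\varepsilon(1+\mu_r)=\rho$, and $\mu_r\to0$ uniformly as $\varepsilon\downarrow1$. At $\mu_r$ we have $z=0$ and $K=1$, so $\mu_r$ is a fixed point of the planar map. Logarithmic differentiation there gives

$$\frac{2+\mu}{2(1+\mu)}\,dz=\frac{d\mu}{1+\mu}-\frac{\mathbf i\operatorname{Im}d\mu}{2+\mu}+\frac{r+|\mu|}{\rho^2}\operatorname{Re}d\mu,\qquad d\mu^+=\overline{d\mu+\mu\,dz}.$$

In the coordinates $(\operatorname{Re}\mu,\operatorname{Im}\mu)$ the Jacobian is diagonal. As $\varepsilon\downarrow1$, its entries are

$$1+\mu_r\big(1+r+o(1)\big)\in(0,1),\qquad-1-\mu_r\big(\tfrac12+o(1)\big)\in(-1,0).$$

So for fixed $\varepsilon$ near $1$, the map is a contraction near $\mu_r$, uniformly in $r$. Consider the starts whose first image has $1<r<2$ and $\mu$ sufficiently near $\mu_r$. They form a nonempty open set, on which $z_k\to0$.

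If $a,b$ are real and $\mu_0$ is slightly below $\mu_r$, then $\mu_k$ increases strictly to $\mu_r$. Since $dz/d\mu>0$ on the real axis there, $z_k$ increases strictly to $0$. Algorithm SVSA1 then accepts every full step and produces the same iterates. ∎

## 5. Open questions and future work.

### 5.1. Borderline cases.

Theorem 3.6 does not decide stability when the peak condition holds and the smallest eigenvalue of $J$ is exactly $-1$. Theorem 4.1 settles one family of such cases, but we have no general criterion. We have also left aside fixed points at which two eigenvalues tie for the largest real part.

### 5.2. Avoiding the spurious limits.

By Theorem 3.6, the fixed points in sections 4.1 and 4.2 are local maximizers of $f$ on $\mathcal E$. No small change of the rank-one perturbation improves them, so shortening the step cannot provide an escape. It would be useful to have an inexpensive test for a hidden singular value curve that is not capped, using only extreme eigenvalue computations.

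### 5.3. Relationship with other work.

Local convergence for small $\varepsilon$ was proved for pseudospectra in [7] and stated for spectral value sets in [5]. Guglielmi and Lubich [6] introduced a differential equation on rank-one matrices along which the real part of the eigenvalue is monotone, and studied its equilibria. Mitchell and Overton [13] replaced the outer iteration of [5] by hybrid expansion–contraction, which under suitable assumptions converges to a stationary point of the $H_\infty$ problem. Ahmed and Mengi [3] have proposed further fixed point iterations for the pseudospectral abscissa.

For analytic gradient flows, stable equilibria and local optimizers coincide by a theorem of Absil and Kurdyka [1]. Josz and Lai [9] treat a discrete notion of stability in which the step size is taken sufficiently small. Theorem 3.6(b) is a statement of the same type for an iteration with no adjustable step, along whose orbits the objective need not be monotone. Finally, the general fact that a smooth parameterization can create local optima is studied by Levin, Kileel, and Boumal [11]. Theorem 3.6(a) identifies the local maximizers among admissible fixed points for the rank-one parameterization of a spectral value set.

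## REFERENCES

[1] P.-A. Absil and K. Kurdyka, *On the stable equilibrium points of gradient systems*, Systems Control Lett., 55 (2006), pp. 573–577.

[2] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[3] W. Ahmed and E. Mengi, *Approximation of the pseudospectral abscissa via eigenvalue perturbation theory*, arXiv:2506.05535, 2025.

[4] S. Boyd and V. Balakrishnan, *A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $L_\infty$-norm*, Systems Control Lett., 15 (1990), pp. 1–7.

[5] N. Guglielmi, M. Gürbüzbalaban, and M. L. Overton, *Fast approximation of the $H_\infty$ norm via optimization over spectral value sets*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 709–737.

[6] N. Guglielmi and C. Lubich, *Differential equations for roaming pseudospectra: Paths to extremal points and boundary tracking*, SIAM J. Numer. Anal., 49 (2011), pp. 1194–1209.

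[7] N. Guglielmi and M. L. Overton, *Fast algorithms for the approximation of the pseudospectral abscissa and pseudospectral radius of a matrix*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1166–1192.

[8] M. Gürbüzbalaban and M. L. Overton, *Some regularity results for the pseudospectral abscissa and pseudospectral radius of a matrix*, SIAM J. Optim., 22 (2012), pp. 281–285.

[9] C. Josz and L. Lai, *Lyapunov stability of the subgradient method with constant step size*, Math. Program., 2023; arXiv:2211.14850.

[10] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

[11] E. Levin, J. Kileel, and N. Boumal, *The effect of smooth parametrizations on nonconvex optimization landscapes*, Math. Program., 209 (2025), pp. 63–111.

[12] N. Levinson, *The asymptotic nature of solutions of linear systems of differential equations*, Duke Math. J., 15 (1948), pp. 111–126.

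[13] T. Mitchell and M. L. Overton, *Hybrid expansion–contraction: A robust scaleable method for approximating the $H_\infty$ norm*, IMA J. Numer. Anal., 36 (2016), pp. 985–1014.

[14] T. Mitchell and M. L. Overton, *On properties of univariate max functions at local maximizers*, arXiv:2108.07754, 2021.

[15] R. Moussu, *Sur la dynamique des gradients. Existence de variétés invariantes*, Math. Ann., 307 (1997), pp. 445–460.
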